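\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MSP}{\textsf{MSP}}

\title{Paying Only for the Hidden Changes\\ in Piecewise-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \MSP, an algorithm for piecewise i.i.d.\ bandits with $A$ arms, $T$ rounds and an unknown number $\Upsilon$ of breakpoints. Existing general guarantees grow like $\sqrt{A\Upsilon T}$ when every breakpoint is a significant switch of the best arm. We show that the breakpoints responsible for this rate are the \emph{hidden} ones, at which the optimal mean rises without a noticeable move of the previously best arm. With $H$ hidden breakpoints, and gaps and visible moves of constant size, \MSP{} has regret $O(\sqrt{A(H+1)T}+A(\Upsilon+1)\ln T)$. It does not know $H$, and the term $\sqrt{AHT}$ is optimal up to a constant factor. Our general bound assumes nothing about the spacing or the size of the changes and never exceeds $O(\sqrt{A(\Upsilon+1)T\ln T})$.
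\end{abstract}

\noindent\textbf{Keywords:} Multi-Armed Bandits; Non-Stationary Bandits; Change Point Detection; Adaptive Exploration.

\section{Introduction}

In a multi-armed bandit problem, an agent picks one of $A$ arms in each of $T$ rounds and sees only the reward of that arm. In applications such as recommendation or channel selection, the reward distributions rarely stay fixed. The \emph{piecewise-stationary} model lets them change at $\Upsilon$ unknown breakpoints and measures the regret $R_T$ against the best arm of each round.

\citet{BKMS} proposed GLR-klUCB for this model. It restarts klUCB when a change-point test fires, and it increases its forced exploration after every restart. Their main theorem applies when consecutive breakpoints are far enough apart for all of them to be detected. Once tuned, it gives
\begin{equation}\label{eq:source}
R_T=O\left(\frac{\sqrt{A\Upsilon T\ln T}}{(\Delta^{\rm change})^2}+\frac{A\Upsilon\ln T}{\Delta^{\rm opt}}\right),
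\end{equation}
where $\Delta^{\rm change}$ is the smallest size of a breakpoint and $\Delta^{\rm opt}$ the smallest positive gap. The second term is the usual bound for an oracle that restarts at the breakpoints. The first is the price of not knowing where they are. Later work removed the spacing assumption and $\Delta^{\rm change}$, and replaced $\Upsilon$ by the number of significant switches of the best arm (Section~\ref{sec:setup}). Each such switch still appears under the square root.

Yet many significant switches need no forced exploration. If the mean of the arm being played moves, the agent notices it for free. The difficult case is an arm that overtakes the best one while the latter stays still. We give an algorithm whose exploration cost depends only on the number $H$ of breakpoints of this hidden kind. When gaps and visible moves are at least $v$, its regret is
\begin{equation}\label{eq:intro}
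O\left(\sqrt{A(H+1)T}+\frac{A(\Upsilon+1)\ln T}{v^2}\right),
\end{equation}
without knowledge of $H$, $\Upsilon$ or $v$. With $\sqrt T$ significant switches, none of them hidden, this is $O(\sqrt T\ln T)$, where the earlier general guarantees are of order $T^{3/4}$ or more.

The main obstacle is that $H$ cannot be read off from the number of restarts. We therefore attach to each alarm an estimate of the regret that went unnoticed before it, and we explore in proportion to the sum of these estimates.

Our contributions are the following. (1) A problem-dependent regret bound, valid on every piecewise i.i.d.\ instance, that implies \eqref{eq:intro}. Compared with the first term of \eqref{eq:source}, it replaces $\Upsilon$ by $H+1$ and removes both $\Delta^{\rm change}$ and the logarithm. (2) For another value of the algorithm's single parameter, logarithmic regret per segment on all instances without hidden breakpoints. (3) Lower bounds showing that the terms $\sqrt{AHT}$ and $\Upsilon/v^2$ are needed. The results are theoretical. They concern a new algorithm rather than GLR-klUCB, its constants are large, and we report no experiments.

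\paragraph{Outline} Section~\ref{sec:setup} defines hidden breakpoints and discusses earlier work. Section~\ref{sec:detectors} describes three change detectors, which Section~\ref{sec:algo} assembles into \MSP. Upper bounds are in Section~\ref{sec:analysis} and lower bounds in Section~\ref{sec:lower}. The appendices contain the remaining proofs.

\section{Setup and Related Work}\label{sec:setup}

Let $2\le A\le T$, with $T$ known. The rewards $X_{a,t}\in[0,1]$ are independent, and their distributions are fixed in advance. The horizon is split into segments $I_0,\dots,I_\Upsilon$ of lengths $\ell_0,\dots,\ell_\Upsilon$, and each arm keeps the same distribution throughout a segment. We write $\mu_a(t)=\E[X_{a,t}]$ and $\mu^\star(t)=\max_a\mu_a(t)$. A policy that plays $A_t$ at round $t$ has regret
\[
R_T=\E\Big[\sum_{t=1}^T\Delta_t\Big],\qquad \Delta_t=\mu^\star(t)-\mu_{A_t}(t).
\]
On $I_k$, arm $a$ has mean $\mu_a^{(k)}$ and gap $\Delta_a^{(k)}=\max_{a'}\mu_{a'}^{(k)}-\mu_a^{(k)}$. The smallest positive gap is $\Delta_{\min}^{(k)}$, or $+\infty$ if there is none. Throughout,
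\[
L=\lceil7\ln T\rceil,\qquad r(h)=\sqrt{L/h},\qquad r(0)=+\infty .
\]
The \emph{oracle cost} of segment $k$ is
\[
\rho_k=\min\Big\{\sum_{a=1}^A\frac{L}{\Delta_a^{(k)}\vee\Delta_{\min}^{(k)}},\ \sqrt{AL\ell_k}\Big\}.
\]
When the optimal arm is unique, this is up to a constant the standard regret bound for UCB run on $I_k$ alone at confidence level $1/T$.

\begin{definition}\label{def:hidden}
Breakpoint $k$, between $I_{k-1}$ and $I_k$, is a \emph{rise} if $\max_a\mu_a^{(k)}>\max_a\mu_a^{(k-1)}$. Given $v>0$, its \emph{contenders} are the arms with $\Delta_a^{(k-1)}<v$. A rise is \emph{$v$-visible} if
\[
|\mu_a^{(k)}-\mu_a^{(k-1)}|\ge v\ \text{ for every contender }a,\qquad\text{and}\qquad \ell_{k-1}\wedge\ell_k\ge 500AL/v^2 .
\]
Otherwise it is \emph{$v$-hidden}. We let $U$ be the number of rises and $H_v$ the number of $v$-hidden rises. We let $J_v$ be the largest number of contenders at a $v$-visible rise, with $J_v=0$ if there is no such rise.
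\end{definition}

Thus $H_v\le U\le\Upsilon$. A breakpoint that is not a rise is never hidden, whatever the individual arms do and however short the segments are. Some length condition is needed for rises: otherwise a silent overtaking could be disguised as a one-round jump of the best arm, followed by a breakpoint that is not a rise.

\subsection{Guarantees for General Instances}

With $\Upsilon$ known, Exp3.S \citep{ACFS} and discounted or sliding-window UCB \citep{GM} have regret of order $\sqrt{\Upsilon T}$, up to logarithms and the dependence on $A$. Under detectability assumptions, so do the restart algorithms of \citet{Liu} and \citet{Cao}. \citet{BKMS} removed the need to know $\Upsilon$ from this design, and \citet{DAL} extend it to general stationary learners.

AdSwitch \citep{AGO} attains $O(\sqrt{A(\Upsilon+1)T\ln T})$ without assumptions or prior knowledge; see also \citet{Chen} and \citet{WL}. Up to logarithms, \citet{AGL} replace $\Upsilon$ by the number $S$ of switches of the best arm, and \citet{SK} replace it by the number of significant shifts. Recently, \citet{Zhang} obtained $O(\sqrt{A(S+1)T}\ln^4T)$ for unknown $S$ against any oblivious adversary. These bounds do not distinguish visible switches from hidden ones.

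\subsection{Logarithmic Regret on Restricted Instances}

\citet{GM} showed that a policy with small stationary regret must suffer when a bad arm silently becomes the best. Logarithmic regret has been obtained in models that exclude such events. \citet{MM} require all arms to change together, and \citet{Seznec} require every arm to be non-increasing. \citet{ZZX} obtain logarithmic regret per segment for a weaker objective, the shortfall below a known threshold. \citet{BKMS} ask whether their algorithm can dispense with forced exploration in the first two models, and which changes really need to be detected. We address the analogous questions for a different algorithm, and we allow an unknown number of the excluded events.

\subsection{Ideas We Build On}

Our base learner is successive elimination \citep{EMM}, with confidence intervals over all windows as in \citet{AGO} and \citet{Seznec}. Re-examining discarded arms in randomly started blocks comes from \citet{AGO}, \citet{Chen} and \citet{SK}. Comparing fresh samples with an old optimistic value follows \citet{WL}. Our probes are sequential tests in the spirit of \citet{Wald}, scheduled by a running minimum that resembles the prevailing charge of \citet{Weber}. Raising a tuning parameter as local tests accumulate evidence is also the principle of \citet{Zhang}. Our contribution is a measure of evidence that is large after unnoticed regret and provably small around all breakpoints that are not hidden.

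\section{Three Change Detectors}\label{sec:detectors}

The algorithm runs in epochs. This section describes one epoch, which starts with empty memory at a round $t_1$ and uses an exploration rate $\alpha\in(0,2^{-16}]$. Its age at round $t$ is $n_t=t-t_1+1$. We set $\kappa=2^{13}$.

\subsection{Presentation of the detectors}

The rounds $t\equiv0,1,2\pmod 3$ are the \emph{slots} of the monitor, of the sweeps and of the probes, respectively. Each detector samples only in its own slots. Random launches may occur at the beginning of any round, and alarms are raised at the end of a round.

\paragraph{The monitor} The monitor keeps a set of active arms, initially all arms. It works in passes, pulling each active arm once per pass. At the end of pass $\nu$ it does the following.
\begin{enumerate}
\item For each active $a$, it computes the intersection $[\lo_a,\up_a]$ of $[0,1]$ with all intervals $[\bar x-r(h),\bar x+r(h)]$, where $\bar x$ is the average of $h\ge1$ consecutive monitor samples of $a$. If some intersection is empty, it raises an alarm.
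\item With $\lo^\star=\max_{a\text{ active}}\lo_a$, it removes the arms such that $\up_a+2r(\nu)<\lo^\star$.
\item It sets the \emph{level} to $m=\max_{a\text{ active}}\up_a$. Initially $m=1$.
\end{enumerate}
We denote by $m_t$ and $\nu_t$ the level and the number of completed passes at the beginning of round $t$, and we let $b_t=r(\nu_t)$.

\paragraph{Trials} The other two detectors look for an arm above the level. A \emph{trial} of arm $a$ launched at round $s$ collects its own samples $x_1,x_2,\dots$ of $a$. Every trial obeys the \emph{window rule}: it is dropped as soon as, for some $h$, the last $h$ samples of $a$ collected by its detector since round $s$ (for any trial) have average below $m_s-r(h)$.

\paragraph{Sweeps} At each round $s$, with probability $\min(1,\kappa/n_s)$, a new sweep replaces the current one. It consists of one trial per arm, and the trials not yet dropped are served cyclically.

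At launch, arm $a$ receives a margin $g_a=r(h)$. Here $h$ is the smallest integer such that the last $h$ samples of $a$ from the earlier sweeps of the epoch have average at most $m_s-3r(h)$. If there is no such $h$, then $g_a=1$. After its $j$-th sample, the trial of arm $a$
\[
\text{\emph{succeeds} if }\ \frac1j\sum_{i\le j}x_i\ge m_s+2r(j),\qquad\text{and is dropped if }\ \sum_{i\le j}(x_i-m_s+g_a)<-\frac1{g_a}.
\]
At the first success, say at round $u$, the sweep stops sampling and waits. Unless it is replaced in the meantime, it raises an alarm at round $s+2(u-s)$, with \emph{origin} $s$ and \emph{scale} $\varepsilon=r(j)$.

\paragraph{Probes} At each round $s$, each arm independently receives a new trial, called a probe, with probability $\alpha/A$. After $j\ge0$ samples, the probe has score
\[
\min\Big\{1,\ \min_{1\le i\le j}\frac1i\Big(1+\sum_{l\le i}(x_l-m_s)\Big)\Big\}.
\]
It is dropped when its score falls below $200\alpha$. Each probe slot serves a probe of highest score.

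Let $Y_t$ be the highest score after the launches of round $t$, rounded down to a power of two, with $Y_t=0$ if there is no probe. If $\varepsilon=Y_t>0$, let $[s,t]$ be the longest interval of the epoch ending at $t$ on which $Y\ge\varepsilon$. If it contains at least $600L/\varepsilon^2$ rounds, the probes raise an alarm with origin $s$ and scale $\varepsilon$.

\medskip
The monitor catches visible changes. Sweeps, of which there are only $O(\ln T)$ per epoch on average, correct a level that has been too low since early in the epoch. Probes catch hidden rises. Each probe has constant expected cost, and it reveals an arm at distance $D$ above the level with probability of order $D$. This holds at all scales $D\ge400\alpha$ at once, which is why no logarithm is lost.

\subsection{Properties of the detectors}\label{sec:properties}

For the analysis, we let the monitor run until its own alarm, at round $T_M$, with $T_M=T$ if there is none. We let the sweeps run until the earlier of $T_M$ and their own first alarm, and call this round $T_S$. We define $T_P$ for the probes in the same way. The epoch ends at $T_S\wedge T_P$. The monitor ignores the other two detectors, and these read only the monitor. Hence the sweeps and the probes are independent given the run of the monitor.

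Let $\cG$ be the event that the following statements hold for these three runs.
\begin{itemize}
\item For each detector and arm, the average of any $h$ consecutive samples is within $r(h)$ of the average of their means. The same holds for the sequence of all probe samples.
\item Every interval $I$ of rounds contains at most $2\alpha|I|+L$ probe launches.
\end{itemize}
Appendix~\ref{app:conc} shows that $\P(\cG^c)\le T^{-3}$. The next two lemmas are proved in Appendix~\ref{app:detectors}.

\begin{lemma}\label{lem:monitor}
On $\cG$, if $s\le t$ and the monitor has raised no alarm before round $t$, then:
\begin{enumerate}
\item[(a)] $m_s-2b_s\le m_t\le m_s$.
\item[(b)] If $a$ is active at $t$ and $h$ of its samples from completed passes lie in $I_k$, then $|\mu_a^{(k)}-m_t|\le6r(h)$.
\item[(c)] If $\nu_s\ge1$, the passes completed before $s$ contain at least $n_s/6$ samples, and the average of their means is at most $m_t+2b_s$.
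\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:witness}
On $\cG$, suppose that the sweeps or the probes raise an alarm at round $t$, with origin $s$ and scale $\varepsilon$. Then this detector made a launch at $s$, and there is a \emph{witness} round $u\in[s,(s+t)/2]$ with $\mu^\star(u)\ge m_t+\varepsilon/2$. Moreover, on $\cG$ no detector raises an alarm in the segment containing $t_1$.
\end{lemma}

\section{The \MSP{} Algorithm}\label{sec:algo}

\MSP{} (Monitor, Sweep, Probe) restarts at every alarm. A sweep or probe alarm with origin $s$ and scale $\varepsilon$ has \emph{weight}
\begin{equation}\label{eq:weight}
\min(\lambda,\ n_s\varepsilon)\,\ind\{\varepsilon\ge8b_s\},\qquad\text{where }\lambda=\kappa A/\alpha .
\end{equation}
A monitor alarm has weight zero. The weight estimates the regret that went unnoticed. An advantage $\varepsilon$ cannot have cost more than $n_s\varepsilon$ before $s$, and the probes typically find it before it has cost $\lambda$.

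\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm \MSP.} \emph{Input:} horizon $T$ and initial budget $B\in[1,T]$.

Set $W=0$ and $\eta=2^{-17}$. Until round $T$, repeat:
\begin{enumerate}
\item Start an epoch with empty memory and rate $\alpha=\eta(B+W)/T$.
\item In each round, play the arm requested by the detector that owns the slot. If it requests none, play the arm that the monitor will pull next and discard the reward.
\item End the epoch at the first round with an alarm. Add to $W$ the largest weight $w$ of an alarm raised in that round.
\end{enumerate}
\end{minipage}}
\end{center}

We set $w=0$ for an epoch that reaches $T$ without an alarm. Scales are at most $1$, so $W\le T$ and $\alpha\le2^{-16}$, as required.

\section{Regret Analysis}\label{sec:analysis}

From now on, $C$ denotes a numerical constant that may change from line to line.

\subsection{Regret Upper Bounds}

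\begin{theorem}\label{thm:main}
On every piecewise i.i.d.\ instance and for every $v>0$, \MSP{} with budget $B\in[1,T]$ satisfies
\[
R_T\le C\left(\sqrt{AH_vT}+B+\frac{AT}{B}\ind\{H_v\ge1\}+\sum_{k=0}^{\Upsilon}\rho_k+\frac{AJ_v\Upsilon\ln T}{v^2}\right).
\]
\end{theorem}

The algorithm does not use $v$, so the bound holds for the best $v$. To make it concrete, call an instance \emph{$v$-regular} if it has the following three properties. Every segment has length at least $500AL/v^2$. Every segment has a unique optimal arm, and all other gaps are at least $v$. At every breakpoint, the outgoing optimal arm either keeps its mean or moves by at least $v$.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] With $B=\sqrt{AT}$, on every instance,
\[
R_T=O\Big(\sqrt{A(U+1)T}+\sum_k\rho_k\Big).
\]
In particular, $R_T=O\big(\sqrt{A(U+1)T}+A(\Upsilon+1)\ln(T)/\Delta^{\rm opt}\big)$ with $\Delta^{\rm opt}=\min_k\Delta_{\min}^{(k)}$, and $R_T=O\big(\sqrt{A(\Upsilon+1)T\ln T}\big)$.
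\item[(b)] With $B=\sqrt{AT}$, the bound \eqref{eq:intro} holds on every $v$-regular instance. Here $H$ is the number of breakpoints at which the outgoing optimal arm keeps its mean and is overtaken.
\item[(c)] With $B=1$, we have $R_T=O\big(\sum_k\rho_k+AJ_v\Upsilon\ln(T)/v^2\big)$ whenever $H_v=0$. If $\mu^\star$ is non-increasing, then $R_T=O(\sum_k\rho_k)$.
\end{enumerate}
\end{corollary}

Part (a) improves \eqref{eq:source} without any spacing assumption, and it matches the worst-case rate of AdSwitch. Part (c) covers rotting bandits and sufficiently spaced global changes.

Part (b) shows that even an optimal mean that jumps up and down unpredictably need not be expensive. For example, take $\sqrt T$ segments of equal length, with means alternating between $(0.4,\,0.1,\,0)$ and $(0.6,\,0.9,\,0)$. The arms are not rotting and the changes are not global. There are of order $\sqrt T$ best-arm switches and significant shifts, so the general bounds of Section~\ref{sec:setup} are at least of order $T^{3/4}$. For large $T$ the instance is $0.2$-regular with $H=0$, and \MSP{} has regret $O(\sqrt T\ln T)$.

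Theorem~\ref{thm:main} does pay $\rho_k$ for every segment. On instances with very many breakpoints but few switches of the best arm, the bounds of \citet{AGL} and \citet{SK} can therefore be smaller.

\subsection{Proof of Corollary~\ref{cor:main}}

For $v=2$ no rise is visible, so $H_v=U$ and $J_v=0$. This gives the first bound in (a). The other two follow from $\rho_k\le AL/\Delta^{\rm opt}$ and from $\sum_k\sqrt{\ell_k}\le\sqrt{(\Upsilon+1)T}$. On a $v$-regular instance, the only contender at a rise is the outgoing optimal arm. Hence $J_v\le1$, $H_v=H$ and $\rho_k\le AL/v$, which gives (b). Part (c) is the case $H_v=0$, with $v=2$ for its last claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Consider one epoch, with given start $t_1$ and rate $\alpha$. Let $n$ be its length, $w$ its weight, and $\Reg$ the sum of $\Delta_t$ over its rounds. Let $p_k$ be the probability that it meets $I_k$. Let $\cH$ be the event that it contains the two rounds on either side of some $v$-hidden rise.

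The proof rests on two inequalities that go in opposite directions. They are proved in Appendices~\ref{app:regret} and~\ref{app:weight}.

\begin{lemma}\label{lem:regret}
$\displaystyle \E[\Reg]\le\frac{\E[w]}{128}+804\,\alpha\,\E[n]+C\sum_kp_k\rho_k+\frac CT$.
\end{lemma}

\begin{lemma}\label{lem:weight}
$\displaystyle \E[w\ind_{\cH^c}]\le24\,\E[\Reg]+C\,\frac{AJ_vL}{v^2}\sum_kp_k+\frac CT$.
\end{lemma}

We apply both lemmas to each epoch, conditionally on the history at its start, and sum over the at most $T$ epochs. All but at most two of the epochs that meet $I_k$ start in $I_k$ and raise their alarm in $I_k$. By Lemma~\ref{lem:witness}, an epoch does so with conditional probability at most $T^{-3}$. So the expected number of epochs that meet $I_k$ is at most $3$.

Let $W$ be the final total weight. The sum of $\alpha n$ over all epochs is at most $\eta(B+W)$, and $804\eta\le1/128$. Lemma~\ref{lem:regret} gives
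\begin{equation}\label{eq:RW}
R_T\le\frac{\E[W]}{64}+C\Big(B+\sum_k\rho_k\Big).
\end{equation}
Let $W_{\rm hid}$ be the total weight of the epochs in which $\cH$ occurs. Since $J_v\ge1$ implies $\Upsilon\ge1$, Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:WR}
\E[W]\le24R_T+\E[W_{\rm hid}]+C\,\frac{AJ_v\Upsilon L}{v^2}+C .
\end{equation}

At most $H_v$ epochs contribute to $W_{\rm hid}$, so $W_{\rm hid}=0$ if $H_v=0$. Suppose that $H_v\ge1$. An epoch that starts with accumulated weight $W'$ has weight at most $\lambda=2^{30}AT/(B+W')$. The contributing epochs with $W'\ge\sqrt{AH_vT}$ therefore have total weight at most $2^{30}\sqrt{AH_vT}$. The epochs with $W'<\sqrt{AH_vT}$ come first, and their total weight is at most $\sqrt{AH_vT}$ plus the weight of the last one. Thus
\[
W_{\rm hid}\le C\Big(\sqrt{AH_vT}+\frac{AT}{B}\ind\{H_v\ge1\}\Big).
\]
Substituting this and \eqref{eq:WR} into \eqref{eq:RW} leaves $\frac{24}{64}R_T$ on the right-hand side. As $R_T$ is finite, rearranging proves the theorem. \qed

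\section{Lower Bounds}\label{sec:lower}

The following bounds adapt the argument of \citet{GM}; part (c) is their trade-off, stated for $A$ arms. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a numerical constant $c>0$ such that the following holds for every policy and every integer $1\le K\le T/(3A)$.
\begin{enumerate}
\item[(a)] On some instance with at most $2K$ breakpoints, at most $K$ rises and all positive gaps at least $1/4$, we have $R_T\ge c\sqrt{AKT}$.
\item[(b)] If $0<v\le1/8$ and $T/K\ge3000AL/v^2$, then on some such instance with $H_v=0$ and $J_v\le1$, we have $R_T\ge c\min\{\sqrt{AKT},\,K/v^2\}$.
\item[(c)] Let $A\le B\le T/9$. If the policy has regret at most $B$ on the stationary Bernoulli instance $(1/2,0,\dots,0)$, then $R_T\ge cAT/B$ on some instance with at most one breakpoint.
\end{enumerate}
\end{theorem}

On the instances of (a), \MSP{} with $B=\sqrt{AT}$ has regret $O(\sqrt{AKT}+AK\ln T)$. It is thus optimal up to a constant factor, simultaneously for all $1\le K\le T/(3A\ln^2T)$. Part (b) shows that a visible rise can cost $1/v^2$ even when all gaps are large. Part (c) shows that the terms $B$ and $AT/B$ cannot both be reduced.

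\section{Conclusion}

Beyond the cost of relearning each segment, the polynomial price of non-stationarity is determined by the hidden rises of the optimal mean. A single algorithm pays this price, $\sqrt{AHT}$, up to a constant factor without knowing $H$.

Two questions remain open. Our upper and lower bounds on the cost of a visible rise differ by a factor $AJ_v\ln T$. It would also be useful to know whether the weights \eqref{eq:weight} can be combined with klUCB and the Bernoulli GLR test, to obtain Kullback--Leibler constants and a practical algorithm.

\appendix

\section{Concentration Inequalities}\label{app:conc}

\paragraph{Probability of $\cG$} The first condition concerns $3A+1\le4T$ sequences of samples, each with at most $T^2$ windows. Each sample is selected before its value is seen. By the Azuma--Hoeffding inequality, a given window therefore exists and violates the condition with probability at most $2e^{-2L}$. The number $N$ of probe launches in an interval $I$ satisfies $\E[e^N]\le e^{2\alpha|I|}$, so it exceeds $2\alpha|I|+L$ with probability at most $e^{-L}$. Hence $\P(\cG^c)\le8T^3e^{-2L}+T^2e^{-L}\le T^{-3}$.

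\paragraph{Random walks} Let $x_1,x_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu$, and let $z,\gamma>0$. By Hoeffding's lemma, $\exp\big(8\gamma\sum_{i\le j}(\mu-x_i-\gamma)\big)$ is a supermartingale. The maximal inequality gives
\begin{equation}\label{eq:line}
\P\Big(\exists j:\ \sum_{i\le j}(\mu-x_i)\ge z+\gamma j\Big)\le e^{-8z\gamma}.
\end{equation}
For $\theta\in(\mu,1]$, the increments $x_i-\theta$ are at least $-1$, so Wald's identity gives
\begin{equation}\label{eq:wald}
\E\Big[\min\Big\{j:\ \sum_{i\le j}(x_i-\theta)<-z\Big\}\Big]\le\frac{z+1}{\theta-\mu}.
\end{equation}

\paragraph{Tapes} We draw the launch coins of all rounds in advance. We also give each potential trial, for each segment, an independent infinite i.i.d.\ sequence with the distribution of its arm on that segment. We call this sequence a \emph{tape}. In each segment, the trial reads its samples from the corresponding tape. This construction does not change the law of the three runs.

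\section{Properties of the Detectors}\label{app:detectors}

\subsection{Proof of Lemma~\ref{lem:monitor}}

The intervals $[\lo_a,\up_a]$ are non-empty and shrink over time, and an arm attaining $\lo^\star$ is not removed. So $m$ is non-increasing and $\lo^\star$ is non-decreasing. Active intervals have width at most $2b$, which gives $\lo^\star\le m\le\lo^\star+2b$. This proves (a).

For (b), we may assume $h\ge1$. The $h$ samples are consecutive, so on $\cG$ the interval $[\lo_a,\up_a]$ lies within $2r(h)$ of $\mu_a^{(k)}$. Since $a$ is active, $m_t\ge\up_a\ge\lo^\star-2b_t\ge m_t-4b_t$. Finally, $b_t\le r(h)$.

For (c), let $M$ be the number of samples in the passes completed before $s$. The current pass has fewer than $M$ samples, so at most $2M-1$ monitor slots precede $s$. Hence $n_s\le6M$. If arm $a$ has $h$ of these $M$ samples, the average of their means is at most $\lo_a+2r(h)$. If $a$ was removed before $s$, this is less than the value of $\lo^\star$ at its removal, and thus less than $m_t$. Otherwise $r(h)=b_s$ and $\lo_a\le m_t$. \qed

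\subsection{Proof of Lemma~\ref{lem:witness}}

The origin of a sweep alarm is its launch round. The samples of the successful trial lie in $[s,(s+t)/2]$. On $\cG$ their means average at least $m_s+\varepsilon\ge m_t+\varepsilon$, which provides a witness.

Now consider a probe alarm. Scores never increase, and $[s,t]$ is maximal. Hence every probe with score at least $\varepsilon$ at some round of $[s,t]$ was launched in $[s,t]$. In particular there was a launch at $s$. Also, $\varepsilon\ge100\alpha$.

Let $q=100L/\varepsilon^2$, an integer, and let $I$ consist of the first $3q$ rounds of $[s,t]$. Then $I\subset[s,(s+t)/2]$, and $I$ contains exactly $q$ probe samples. Consider a probe launched at $s'$ that receives $j\ge1$ of them. Its score was at least $\varepsilon$ before the last one, so
\[
\sum_{i\le j}(x_i-m_t)\ge\sum_{i\le j}(x_i-m_{s'})\ge(j-1)\varepsilon-2\ge j\varepsilon-3 .
\]
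On $\cG$ there are at most $6\alpha q+L$ such probes. The means of the $q$ samples therefore average at least
\[
m_t+\varepsilon-18\alpha-3L/q-r(q)\ \ge\ m_t+\varepsilon\,(1-0.18-0.03-0.1)\ \ge\ m_t+\varepsilon/2 .
\]
This provides a witness in $I$.

Finally, as long as the epoch stays in its first segment, on $\cG$ each $[\lo_a,\up_a]$ contains the mean of $a$. The monitor then raises no alarm and keeps every optimal arm, so $m_t\ge\mu^\star(t)$. No witness can exist, and so no other alarm is raised. \qed

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Define the \emph{deficit} $D_t=\mu^\star(t)-m_t$, and for $x\in(0,1]$ let
\[
N_k(x)=\sum_{a=1}^A\frac{L}{(\Delta_a^{(k)}\vee x)^2}.
\]
This function is non-increasing, with $L/x^2\le N_k(x)\le AL/x^2$ and $N_k(x/2)\le4N_k(x)$.

Call a random set $Q$ of rounds of the epoch \emph{cheap} if, for all $k$ and all $x\in(0,1]$,
\[
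\E\big[\ind_{\cG}\,\#\{t\in Q\cap I_k:\Delta_t\ge x\}\big]\le Cp_kN_k(x).
\]
The left-hand side is also at most $p_k\ell_k$, and it is constant for $x\le\Delta_{\min}^{(k)}$. We integrate over $x$, using $\int_0^\infty(x\vee y)^{-2}dx=2/y$ and $\int_0^\infty\min(\ell,AL/x^2)\,dx=2\sqrt{AL\ell}$. This shows that a cheap set satisfies
\begin{equation}\label{eq:cheap}
\E\Big[\ind_{\cG}\sum_{t\in Q}\Delta_t\Big]\le C\sum_kp_k\rho_k .
\end{equation}

A round of the epoch is \emph{blind} if $\Delta_t<2D_t$, and \emph{ordinary} otherwise. The event $\cG^c$ contributes at most $T^{-2}$ to $\E[\Reg]$. Pathwise claims below are made on $\cG$.

\subsection{Ordinary rounds}

Fix $k$ and an arm $a$ with $\Delta=\Delta_a^{(k)}>0$, and write $\mu=\mu_a^{(k)}$. If $a$ is played in an ordinary round $t\in I_k$, then
\begin{equation}\label{eq:ordinary}
m_s-\mu\ge m_t-\mu=\Delta-D_t\ge\Delta/2\qquad\text{for all rounds }s\le t\text{ of the epoch}.
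\end{equation}

\paragraph{Monitor and unused slots} In these rounds, $a$ is the monitor's next arm, so all its earlier monitor samples belong to completed passes. If $h$ of them lie in $I_k$, then Lemma~\ref{lem:monitor}(b) and \eqref{eq:ordinary} give $h\le144L/\Delta^2$. Each pair $(a,h)$ occurs in at most three rounds of $I_k$. So there are at most $CL/\Delta^2$ such rounds.

\paragraph{The window rule} Suppose that the round serves a trial launched at $s$, and that its detector has collected $h$ samples of $a$ in $I_k\cap[s,t)$. The trial has not been dropped, so $\mu+2r(h)\ge m_s$. By \eqref{eq:ordinary},
\begin{equation}\label{eq:window}
h\le16L/\Delta^2 .
\end{equation}

\paragraph{Sweeps} Let $h_1=\lceil64L/\Delta^2\rceil$. Set aside the first $h_1$ sweep samples of $a$ in $I_k$, together with the sweep that takes the last of them. By \eqref{eq:window}, these account for at most $CL/\Delta^2$ ordinary pulls of $a$ in $I_k$.

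Any later sweep that makes such a pull was launched at some $s\in I_k$ with $g:=m_s-\mu\ge\Delta/2$. At that time, the last $h_2=\lceil16L/g^2\rceil\le h_1$ sweep samples of $a$ lay in $I_k$. Their average was at most $\mu+r(h_2)\le m_s-3r(h_2)$. So $g_a=r(h)$ for some $h\le h_2$, and $\mu-r(h)\le m_s-3r(h)$. It follows that
\[
g\ge\Delta/2\qquad\text{and}\qquad g/5\le g_a\le g/2 .
\]
Whether these inequalities hold is determined at launch. When they do, \eqref{eq:wald} with $\theta=m_s-g_a$ and $z=1/g_a$ bounds the expected number of samples of the trial in $I_k$ by $12/g^2\le48/\Delta^2$. The epoch launches on average at most $\kappa(1+\ln T)p_k\le\kappa Lp_k$ sweeps in $I_k$. These sweeps therefore contribute at most $Cp_kL/\Delta^2$ pulls in expectation.

\paragraph{Probes} By \eqref{eq:window}, all probes launched before $I_k$ together make at most $17L/\Delta^2$ ordinary pulls of $a$ in $I_k$. A probe launched at $s\in I_k$ can make one only if $m_s-\mu\ge\Delta/2$. By \eqref{eq:wald} with $\theta=m_s$ and $z=1$, it then takes at most $4/\Delta$ samples in $I_k$ on average. Its expected regret in $I_k$ is thus at most $4$. The epoch launches $\alpha\E[n]$ probes on average.

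\medskip
Summing over the arms with $\Delta_a^{(k)}\ge x$, we conclude that the ordinary rounds form a cheap set, apart from rounds with total expected regret at most $4\alpha\E[n]$.

\subsection{Exposed rounds}

Let $\Lambda=2^{14}$. A round $t\in I_k$ with $t_1\le t\le T_M$ is \emph{exposed} if
\[
D_t\ge2^8b_t,\qquad n_t\ge1000\kappa N_k(D_t),\qquad t+\Lambda N_k(D_t)\le\max I_k .
\]
This depends only on the monitor. An exposed round is \emph{S-exposed} if $t+\Lambda N_k(D_t)<T_P$, and \emph{P-exposed} if $t+\Lambda N_k(D_t)<T_S$. Being S-exposed does not depend on the sweeps, and being P-exposed does not depend on the probes.

\begin{lemma}\label{lem:exposed}
On $\cG$, for all $k$ and $x\in(0,1]$, all but at most $CN_k(x)$ rounds $t\in I_k$ of the epoch with $D_t\ge x$ are both S-exposed and P-exposed.
\end{lemma}

\begin{proof}
We have $N_k(D_t)\le N_k(x)$ and $t\le\min(\max I_k,T_S,T_P)$. So each condition involving $N_k(D_t)$ fails in at most $CN_k(x)$ of these rounds.

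Suppose now that $x\le D_t<2^8b_t$. Let $a$ be the monitor's next arm, and let $h$ be its number of earlier monitor samples in $I_k$. Since $b_t\le r(h)$, we have $x\le256\,r(h)$. Lemma~\ref{lem:monitor}(b) gives $\Delta_a^{(k)}\le D_t+6r(h)\le262\,r(h)$. Hence $h\le262^2L/(\Delta_a^{(k)}\vee x)^2$. Each pair $(a,h)$ occurs in at most three rounds, and summing over $a$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sweep}
There are events $F_t$ with the following properties. On $F_t$, round $t$ belongs to the epoch. On $\cG$, at most one $F_t$ occurs, and it implies $w\ge\min(\lambda,n_tD_t/4)$. For all non-negative $f_t$ determined by the monitor,
\[
\E\Big[\sum_{t\text{ in the epoch, S-exposed}}f_t\Big]\le\frac2\kappa\,\E\Big[\sum_tn_tf_t\ind_{F_t}\Big].
\]
\end{lemma}

\begin{proof}
For $t\in I_k$, write $D=D_t$ and $N=N_k(D)$, and fix an optimal arm $a^\star$ of $I_k$. Let $F_t$ be the event that
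\begin{enumerate}
\item[(i)] $t$ is S-exposed and $t\le T_S$;
\item[(ii)] the sweep coin calls for a launch at $t$, and at no round of $(t,t+240N]$;
\item[(iii)] the tape on $I_k$ of the new trial of $a^\star$ satisfies $\sum_{i\le j}(\mu^\star(t)-x_i)<1/g_{a^\star}+jg_{a^\star}$ for all $j$.
\end{enumerate}
Condition on the monitor, on the probes, and on the sweeps before round $t$. This determines (i), which says exactly that $t$ is an S-exposed round of the epoch. When (i) holds, \eqref{eq:line} shows that $F_t$ has conditional probability at least
\[
\frac{\kappa}{n_t}\Big(1-\frac{240\kappa N}{n_t}-e^{-8}\Big)\ge\frac{\kappa}{2n_t}.
\]
This proves the inequality.

On $F_t\cap\cG$, the trial of $a^\star$ is not dropped during $I_k$, because $\mu^\star(t)>m_t$. Unless another trial succeeds first, it succeeds by its $j$-th sample, where $j=\lceil9L/D^2\rceil\le10L/D^2$. Trials are served cyclically, so the first success has scale at least $r(j)\ge D/4\ge8b_t$.

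Until that success, each arm is sampled at most $10L/D^2$ times. An arm with $\Delta_a^{(k)}>2D$ is sampled at most $17L/(\Delta_a^{(k)})^2$ times, by the window rule. The success thus comes within $40N$ samples, and the alarm comes by round $t+240N<T_P$. This alarm ends the epoch, and \eqref{eq:weight} gives the bound on $w$. By (ii), no later $F_{t'}$ can occur.
\end{proof}

Call a round \emph{eligible} if it belongs to the epoch, is P-exposed, and satisfies $D_t\ge400\alpha$ and $n_tD_t>\lambda$.

\begin{lemma}\label{lem:probe}
There is a random time $t_0\le\infty$ such that the blind rounds after $t_0$ form a cheap set and
\[
\E\Big[\sum_{t\le t_0,\ t\text{ eligible}}D_t\Big]\le\frac{16}{\kappa}\E[w]+\frac CT .
\]
\end{lemma}

\begin{proof}
We start with a deterministic fact. Let $\varepsilon\le1$ be a power of two. If $Y\ge\varepsilon$ on $800L/\varepsilon^2$ consecutive rounds, then the probes raise an alarm in one of them. This is clear for $\varepsilon=1$. For $\varepsilon<1$, consider the last $200L/\varepsilon^2=800L/(2\varepsilon)^2$ of these rounds. If $Y=\varepsilon$ in one of them, the alarm condition holds there. Otherwise $Y\ge2\varepsilon$ in all of them, and induction applies.

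An eligible round $t\in I_k$ is a \emph{hit} if a probe of the fixed optimal arm $a^\star$ is launched at $t$ and its tape on $I_k$ satisfies $\sum_{i\le j}(\mu^\star(t)-x_i)<1+jD_t/2$ for all $j$. Let $t_0$ be the first hit.

Condition on the monitor, on the sweeps, and on the coins and entire tapes of the probes of rounds before $t$. This determines whether $t$ is eligible and whether $t\le t_0$. By \eqref{eq:line}, an eligible $t$ is a hit with conditional probability at least
\[
\frac\alpha A(1-e^{-4D_t})\ge\frac{\alpha D_t}{2A}=\frac{\kappa D_t}{2\lambda}.
\]
Summing over $t$ gives
\begin{equation}\label{eq:hit}
\E\Big[\sum_{t\le t_0,\ t\text{ eligible}}D_t\Big]\le\frac2\kappa\,\E[\lambda\ind\{t_0<\infty\}].
\end{equation}

Suppose that $t_0\in I_k$ and $\cG$ holds, and write $D=D_{t_0}$. During $I_k$, the probe that produced the hit keeps a score of at least $D/2\ge200\alpha$ and passes the window rule. So from $t_0$ on, $Y$ is at least the power of two in $(D/4,D/2]$. By the deterministic fact and P-exposure, the probes raise an alarm by round $t_0+\Lambda L/D^2<T_S$. This alarm ends the epoch within $I_k$, and it has scale $\varepsilon>D/4$.

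By the same fact, its origin satisfies $s\ge t_0-\Lambda L/D^2$. Exposure gives $n_{t_0}\ge\nu_{t_0}\ge4\Lambda L/D^2$. Hence $n_s\ge n_{t_0}/2$ and $\nu_s\ge\nu_{t_0}/2$, so that $8b_s\le\varepsilon$. It follows that $w\ge\min(\lambda,n_{t_0}D/8)\ge\lambda/8$. On $\cG^c$ we use that $t_0<\infty$ implies $\lambda\le T$. The inequality of the lemma now follows from \eqref{eq:hit}.

Finally, at most $\Lambda L/D^2$ rounds of the epoch follow $t_0$, and all lie in $I_k$. Their deficits are at most $D+2b_{t_0}\le2D$, by Lemma~\ref{lem:monitor}(a). If one of them is blind with $\Delta_t\ge x$, then $D\ge x/4$, and their number is at most $16\Lambda N_k(x)$. So the blind rounds after $t_0$ form a cheap set.
\end{proof}

\subsection{Conclusion of the proof}

A blind round has $\Delta_t<2D_t$ and belongs to at least one of four groups.
\begin{itemize}
\item Blind rounds with $D_t<400\alpha$ cost at most $800\alpha\E[n]$.
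\item Blind rounds that are not both S-exposed and P-exposed form a cheap set, by Lemma~\ref{lem:exposed} applied at $x/2$.
\item S-exposed blind rounds with $n_tD_t\le\lambda$ cost at most $\frac{16}{\kappa}\E[w]+C/T$. This follows from Lemma~\ref{lem:sweep} with $f_t=D_t\ind\{0<n_tD_t\le\lambda\}$, since $\sum_tn_tf_t\ind_{F_t}$ is at most $4w$ on $\cG$ and at most $T^2$ otherwise.
\item Eligible blind rounds cost at most $\frac{32}{\kappa}\E[w]+C/T$, apart from a cheap set, by Lemma~\ref{lem:probe}.
\end{itemize}
Adding the ordinary rounds, and using \eqref{eq:cheap} and $48/\kappa\le1/128$, proves Lemma~\ref{lem:regret}. \qed

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

\paragraph{First step: without a rise, the weight is bounded by the regret} Suppose that $\cG$ holds and $w>0$. Let the alarm that defines $w$ occur at round $t$, with origin $s$, scale $\varepsilon\ge8b_s$ and witness $u$. Let $\sigma\in[t_1,\infty]$, and let $Z$ be the number of rounds of the epoch before $\sigma$. We claim that
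\begin{equation}\label{eq:norise}
w\le24(\Reg+Z)\qquad\text{if $u<\sigma$, or if $\mu^\star$ is non-increasing on $[\sigma,u]$.}
\end{equation}
To see this, sum over the monitor rounds $t'$ of the passes completed before $s$. Lemmas~\ref{lem:monitor}(c) and~\ref{lem:witness} give
\[
\sum_{t'}\big(\mu^\star(u)-\mu_{A_{t'}}(t')\big)\ge\frac{n_s}{6}\Big(\frac\varepsilon2-2b_s\Big)\ge\frac{n_s\varepsilon}{24}\ge\frac w{24}.
\]
A term with $t'<\sigma$ is at most $1$. A term with $t'\ge\sigma$ is at most $\Delta_{t'}$, because $t'<s\le u$. This proves \eqref{eq:norise}.

If $J_v=0$, then on $\cH^c$ the epoch contains no rise, and the lemma follows from \eqref{eq:norise} with $\sigma=t_1$. From now on we assume $J_v\ge1$, which implies $v\le1$. Let $h_0=\lceil150L/v^2\rceil$, so that $6r(h_0)<v/2$ and $3(h_0+1)\le500L/v^2$. We take
\[
\sigma=\min\{t\le T_M:\ \nu_t\ge h_0\ \text{ and }\ D_t\le v/4\},
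\]
with $\min\emptyset=\infty$. This time is determined by the monitor.

\paragraph{Second step: few rounds precede $\sigma$} At most $3Ah_0$ rounds have $\nu_t<h_0$. The other rounds of the epoch before $\sigma$ have $D_t>v/4$. By Lemma~\ref{lem:exposed}, on $\cG$ at most $CAL/v^2$ of them per segment are not S-exposed.

For the S-exposed ones, we apply Lemma~\ref{lem:sweep} with $f_t=\ind\{t<\sigma\}$. If $F_t$ occurs and $t<\sigma$, then $n_t\le Z$. So $\sum_tn_tf_t\ind_{F_t}\le Z$ on $\cG$. Since $\sum_kp_k\ge1$, we obtain $\E[Z]\le C\frac{AL}{v^2}\sum_kp_k+\frac2\kappa\E[Z]$, and therefore
\begin{equation}\label{eq:settle}
\E[Z]\le C\,\frac{AL}{v^2}\sum_kp_k .
\end{equation}

\paragraph{Third step: after $\sigma$, the monitor sees the next rise if it is visible} Let $\tau$ be the first round $\tau\ge\sigma$ with $\mu^\star(\tau+1)>\mu^\star(\tau)$, or $\infty$ if there is none. Let $d=3J_v(h_0+1)$. We show that on $\cG$, if this rise is $v$-visible, then $T_M\le\tau+d$.

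Let $\tau$ be the last round of $I_{k-1}$, and suppose that $T_M>\tau+d$. At least $h_0$ complete passes lie in $I_{k-1}$. If the epoch began in $I_{k-1}$, this follows from $\nu_\sigma\ge h_0$. Otherwise it follows from $\ell_{k-1}\ge3A(h_0+1)$. By Lemma~\ref{lem:monitor}(a),
\[
\mu^\star(\tau)\le\mu^\star(\sigma)\le m_\sigma+v/4\le m_{\tau+1}+2r(h_0)+v/4\le m_{\tau+1}+v/2 .
\]
By Lemma~\ref{lem:monitor}(b), every arm active at $\tau+1$ then has $\Delta_a^{(k-1)}<v$, so it is a contender. Hence at most $J_v$ arms are active, and each of them moves by at least $v$.

The rounds $\tau+1,\dots,\tau+d$ lie in $I_k$ and contain at least $h_0$ complete passes. Take an arm $a$ that is still active at $\tau+d+1$. By Lemma~\ref{lem:monitor}(b), both $\mu_a^{(k-1)}$ and $\mu_a^{(k)}$ are at distance less than $v/2$ from $m_{\tau+d+1}$. This contradicts $|\mu_a^{(k)}-\mu_a^{(k-1)}|\ge v$.

\paragraph{Fourth step: alarms near a visible rise have small expected weight} Work on $\cG\cap\cH^c$ with $w>0$, in the notation of the first step. If $u\le\tau$, then \eqref{eq:norise} applies. If $u>\tau$, the epoch contains $\tau$ and $\tau+1$, so this rise is $v$-visible and $t\le\tau+d$. Since $(s+t)/2\ge u>\tau$, the origin $s$ lies in $(\tau-d,\tau+d]$. The detector that raised the alarm made a launch at $s$. By \eqref{eq:weight}, $w\le V$, where
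\[
V=\sum_{s'\in(\tau-d,\tau+d]\cap[t_1,T]}\big(n_{s'}\,\xi_{s'}+\lambda\,\zeta_{s'}\big).
\]
Here $\xi_{s'}$ and $\zeta_{s'}$ are the numbers of sweep and probe launches called for by the coins of round $s'$, and $V=0$ if $\tau=\infty$. The time $\tau$ is determined by the monitor, so it is independent of these coins. Thus
\[
\E[V]\le2d(\kappa+\lambda\alpha)=2d\kappa(1+A)\le C\,AJ_vL/v^2 .
\]
We have shown that $w\ind_{\cH^c}\le24(\Reg+Z)+V$ on $\cG$, and $w\le T$ always holds. Taking expectations and using \eqref{eq:settle} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All rewards are Bernoulli. The \emph{null} means are $(1/2,0,\dots,0)$. We prove (a) and (b) together, taking $v=0$ for (a).

Form $K$ blocks of length $n=3\lfloor T/(3K)\rfloor\ge\max\{3A,T/(2K)\}$, and give the null means to any remaining rounds. Let
\[
h=\big\lfloor\min\{\sqrt{An}/3,\ 1/(32v^2)\}\big\rfloor\in[1,n/3].
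\]
In the middle third of each block, place $M=\lfloor n/(3h)\rfloor$ disjoint windows of length $h$. Then $(A-1)M\ge An/(12h)\ge3h/4$.

The blocks are drawn independently. With probability $1/2$, a block has the null means throughout. Otherwise we draw an arm $a\ge2$ and a window $i$ uniformly. The block then has the null means until window $i$ begins. From there to the end of the block, arm $a$ has mean $1$ and arm $1$ has mean $1/2+v$. Each block creates at most two breakpoints and at most one rise, and all positive gaps are at least $1/4$. In case (b), $n/3\ge500AL/v^2$, so every rise is $v$-visible, with arm $1$ as its only contender.

Fix a block and condition on everything before it. Let $\P_0$ and $\P_{a,i}$ be the laws under the null and under the alternative $(a,i)$. Let $q$ be the expected number of pulls of arms $2,\dots,A$ in the block under $\P_0$. Let $E_{a,i}$ be the event that $a$ is not pulled in window $i$. Then $\sum_{a,i}\P_0(E_{a,i}^c)\le q$.

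The event $E_{a,i}$ does not depend on the rewards of $a$ in window $i$. Among the rewards on which it does depend, only the $h$ rewards of arm $1$ in that window have different laws under $\P_0$ and $\P_{a,i}$. Each contributes Kullback--Leibler divergence $-\frac12\ln(1-4v^2)\le4v^2$. By Pinsker's inequality,
\[
\P_{a,i}(E_{a,i})\ge\P_0(E_{a,i})-v\sqrt{2h}\ge\P_0(E_{a,i})-1/4 .
\]
The expected regret of the block is $q/2$ under the null. Under $(a,i)$, its regret is at least $h/4$ on $E_{a,i}$. Its average regret is therefore at least
\[
\frac q4+\frac h8\Big(\frac34-\frac{q}{(A-1)M}\Big)_+\ \ge\ \frac{\min\{(A-1)M,\ h\}}{16}\ \ge\ \frac{3h}{64}.
\]
The first inequality follows by comparing $q$ with $(A-1)M/4$. Summing over the $K$ blocks, some instance has $R_T\ge3Kh/64$. This proves (a) and (b).

For (c), take $v=0$ and treat the horizon as a single block. Place in it $M=\lceil4B/(A-1)\rceil\le9B/A$ disjoint windows of length $h=\lfloor T/M\rfloor\ge AT/(18B)$. By assumption $q\le2B$, so some pair satisfies $\P_{a,i}(E_{a,i})=\P_0(E_{a,i})\ge1/2$. The corresponding instance has $R_T\ge h/4$. \qed

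\end{document}
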